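# On Multiplicative Multitask Feature Learning without Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative multitask feature learning writes the model parameters as the product of a shared and a task-specific component, and penalizes both. We determine when the product alone does the work of the penalties. Consider unpenalized gradient descent on the two components, started at a small scale $\theta$. We prove that it recovers any parameter matrix with $r$ relevant features, at the statistical rate of joint regularization, if the design has a restricted isometry constant of at most $c/\sqrt{\log(1/\theta)}$. The same theorem covers overparameterized factorization of a $d\times T$ matrix of rank $r$. There, $O(r(d+T)\log(d/\epsilon))$ Gaussian measurements give accuracy $\epsilon$, whatever the condition number. Earlier analyses of small initialization needed a sample size quadratic in $r$ and polynomial in the condition number. We also show that strong features are estimated without shrinkage bias. Finally, our isometry condition is sharp up to a constant. Just beyond it, joint training fails on tasks that separate training and explicit regularization both solve.

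## 1 Introduction

Multitask feature learning (MTFL) looks for a few features that serve many tasks. The classical approach regularizes the parameter matrix jointly. The sum of the row norms selects features [16], and the nuclear norm learns linear combinations of them [1]. Both convex programs attain minimax rates under restricted isometry [5, 16], and their reweighted least squares solvers are still being refined [11]. A second approach splits the parameters into a sum [10] or a product [4, 17] of two components. Wang, Bi, Yu and Sun [24] showed that penalizing the two components of a product is equivalent to a joint regularization. Their theorem concerns minimizers. It leaves open what the product contributes when the components are trained directly, as is now usual for shared layers and gates.

For a single task, much is known. Gradient flow on an elementwise product is a mirror flow, and from a small initialization it approaches the interpolant of least $\ell_1$ norm [6, 25]. Early stopping gives optimal rates when the restricted isometry constant is of order $r^{-1/2}$ [23]. The mirror flow description requires a commutativity property [15], which is lost when a component is shared between tasks. The existing guarantee for a related grouped parameterization assumes a coherence of order $1/r$ [12].

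The same obstacle arises when the shared component is a full matrix. Gunasekar et al. [9] conjectured that a vanishing initialization selects the interpolant of least nuclear norm, which is false in general [14, 18]. Li, Ma and Zhang [13] proved recovery when the isometry constant is at most $r^{-1/2}$ divided by a power of the condition number. Their result was extended to random initialization [20] and to rectangular factors [19] under conditions of the same form. For Gaussian designs, all of these need a sample size quadratic in $r$, whereas the convex programs need a linear one. Stöger and Zhu [21] reached linear dependence, but with a spectral initialization, a known rank and a squared condition number. Wu and Rebeschini [26] reached it by replacing gradient descent with mirror descent. To our knowledge, it has remained open whether gradient descent from a small initialization needs the quadratic sample size.

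In this paper we show that it does not. Theorem 1 replaces $r^{-1/2}$ by $1/\sqrt{\log(1/\theta)}$ and removes the condition number. The key step is that the potential of mirror descent still decreases along gradient descent, although the two dynamics differ. Their discrepancy is an average of low-rank matrices, so restricted isometry controls it. Theorem 2 shows that the product can do better than the convex rate. Theorem 3 shows that the logarithm cannot be removed, and that a condition of order $r^{-1/2}$ is necessary if one insists on the limit $\theta\to0$.

## 2 The Unregularized Multiplicative MTFL

Let $A=[\alpha_1,\dots,\alpha_T]\in\mathbb R^{d\times T}$ hold the parameters of $T$ tasks, and let $\alpha^j$ be its $j$-th row. Partition the features into groups, and factor the rows of group $g$ as
$$A_g=C_gB_g,\qquad C_g\in\mathbb R^{d_g\times w_g},\quad B_g\in\mathbb R^{w_g\times T}.$$
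Two cases matter most. In the *gate model*, $d_g=w_g=1$, so $\alpha_t=\operatorname{diag}(c)\beta_t$ as in [24]. In the *matrix model*, there is one group and $A=CB$.

We pool the singular values of all blocks $A_g$ into one list $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. Write $\operatorname{rk}A$ for the number of nonzero entries of this list, $\|A\|$ for the largest entry, and $\|A\|_*$ for the sum. In the gate model, $\operatorname{rk}A$ is the number of selected features and $\|A\|_*=\sum_j\|\alpha^j\|_2$. We also use
$$\|A\|_{(k)}=\Big(\sum_{i\le k}\sigma_i(A)^2\Big)^{1/2}=\max\{\langle A,Q\rangle:\operatorname{rk}Q\le k,\ \|Q\|_F\le1\}.$$

The loss is $L(A)=\frac12\|y-\mathcal XA\|_2^2$ for a linear map $\mathcal X$, and $G=\mathcal X^*(y-\mathcal XA)$ is its negative gradient. In multitask regression with $n$ examples per task, $\mathcal XA=(X_t\alpha_t/\sqrt n)_{t\le T}$. We say that $\mathcal X$ satisfies $\mathrm{RIP}(k,\delta)$ if
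$$\big|\,\|\mathcal XA\|_2^2-\|A\|_F^2\,\big|\le\delta\|A\|_F^2\qquad\text{whenever }\operatorname{rk}A\le k.$$

Define the block diagonal matrices
$$\bar A=\bigoplus_g\begin{pmatrix}0&A_g\\A_g^\top&0\end{pmatrix},\qquad Z=\bigoplus_g\begin{pmatrix}C_g\\B_g^\top\end{pmatrix},\qquad J=\bigoplus_g\begin{pmatrix}I_{d_g}&0\\0&-I_T\end{pmatrix}.$$
Norms of these matrices have their usual meaning. The nonzero eigenvalues of $\bar A$ are $\pm\sigma_i(A)$, and $\langle\bar P,\bar Q\rangle=2\langle P,Q\rangle$. Gradient descent on all the components, with step $\eta$ and no penalty, is
$$Z\leftarrow Z+\eta\,\bar GZ.\tag{1}$$
We place iterate $k$ at time $s=k\eta$ and interpolate $Z$ linearly. The value $\eta=0$ denotes the gradient flow $\dot Z=\bar GZ$.

An initialization is *$\delta$-isotropic at scale $\theta$* if
$$\|Z(0)Z(0)^\top-\theta I-\theta'J\|\le\delta\theta\qquad\text{for some }|\theta'|\le\theta.$$
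The choice $C_g=\sqrt{2\theta}\,I$, $B_g=0$ is $0$-isotropic. In the gate model it is the all-ones start of [24], scaled down. In the matrix model, independent $N(0,\theta/w)$ entries are $\delta$-isotropic with probability at least $1-2\exp(-d-T)$ once the width $w$ is a large multiple of $(d+T)/\delta^2$.

## 3 Theoretical Analysis

Let $A^\star$ be any matrix with $\operatorname{rk}A^\star\le r$, where $r\ge1$. Put $N=\mathcal X^*(y-\mathcal XA^\star)$, and let $\lambda\ge\|N\|$. Up to a constant, $\lambda$ is the usual tuning parameter of joint regularization. We choose units so that $\|A^\star\|_F\le1$ and $\sqrt r\lambda\le1$. Throughout,
$$\Lambda=\log(1/\theta),\qquad \zeta=d\,\theta^{3/4},$$
and $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Theorem 1.** *There are absolute constants $K_0\in\mathbb N$ and $c_0,\theta_0>0$ with the following property. Let $\theta\le\theta_0/d^2$ and $\delta=c_0/\sqrt\Lambda$, and suppose that $\mathcal X$ satisfies $\mathrm{RIP}(3K_0r,\delta)$. Run (1) with $0\le\eta\le\theta^4$ from an initialization that is $\delta$-isotropic at scale $\theta$.*

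*(a) For every $0<\tau\le\min\{c_0\Lambda/\lambda,\ 1/\zeta\}$,*
$$\|A(\tau)-A^\star\|_F\lesssim\frac{\sqrt r\,\Lambda}{\tau},\qquad \sigma_{K_0r+1}(A(\tau))\le\theta^{3/4}.$$

*(b) Suppose that $y=\mathcal XA^\star$ and $\eta=0$. Let $\mu\in(0,1]$ be a lower bound on the nonzero singular values of $\mathcal X$, and suppose that $\epsilon:=d\sqrt r\Lambda\theta^{1/4}/\mu\le1$. Then $A(s)$ converges to an interpolant, and $\|A(s)-A^\star\|_F\lesssim\epsilon$ for all $s\ge1/\zeta$.*

Thus training for time $\tau$ gives the same error bound as joint regularization with parameter $\Lambda/\tau$. Without noise, no early stopping is needed.

The theorem rests on three lemmas. The first expresses the dynamics in terms of $A$ alone. The second shows that a Bregman divergence decreases, and the third bounds that divergence by the error. They use the functions
$$h(w)=\sqrt{\theta^2+w^2},\qquad f(w)=\operatorname{arsinh}(w/\theta),\qquad \phi(w)=wf(w)-h(w),$$
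which satisfy $\phi'=f$ and $f'=1/h$. The function $\phi$ is the hyperbolic entropy of [8], also used in [25, 26]. We take $\theta_0$ small enough that $f(\Lambda)\le2\Lambda$. Standard facts of matrix analysis can be found in [3].

The first lemma is a robust form of the known balancing identities for linear networks [2, 22].

**Lemma 1.** *Let $W=M\Gamma M^\top$, where $M^\top JM=J$, $\Gamma$ is symmetric, and $\|\Gamma-\theta I\|\le\epsilon\theta$ with $\epsilon\le1/4$. Put $S=\frac12(W+JWJ)$ and $P=\frac12(W-JWJ)$. Then $S\succeq(1-\epsilon)\theta I$ and $\|S-h(P)\|\le3\epsilon\theta$.*

**Proof.** Since $JM=M^{-\top}J$, we have $V:=JWJ=M^{-\top}(J\Gamma J)M^{-1}$. For a unit vector $v$,
$$v^\top Sv\ge(1-\epsilon)\theta\,\|M^\top v\|_2\|M^{-1}v\|_2\ge(1-\epsilon)\theta.$$
Next, $WV=\theta^2I+MRM^{-1}$, where $R=\Gamma J\Gamma J-\theta^2I$ has norm at most $(2\epsilon+\epsilon^2)\theta^2$. The symmetric part of $WV=(S+P)(S-P)$ is $S^2-P^2$. With $a=3\epsilon\theta$, the last display gives
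$$|v^\top(S^2-h(P)^2)v|\le\|R\|\,\|M^\top v\|_2\|M^{-1}v\|_2\le a\,v^\top Sv.$$
Because $S\succeq aI$,
$$(S-aI)^2\preceq S^2-aS\preceq h(P)^2\preceq(S+aI)^2.$$
The square root is operator monotone, which finishes the proof. ∎

For a fixed $Y\in\mathbb R^{d\times T}$, define
$$D=\tfrac12\operatorname{tr}\big[\phi(\bar Y)-\phi(\bar A)-f(\bar A)(\bar Y-\bar A)\big].$$

**Lemma 2.** *Suppose that $\operatorname{rk}Y\le r$, $\|A\|\le\Lambda$, and*
$$\dot{\bar A}=h(\bar A)\bar H+\bar Hh(\bar A).\tag{2}$$
*Suppose also that $H=Y-A+N'+E$, where $\langle N'_g,Y_g\rangle=\|N'_g\|\,\|Y_g\|_*$ for every group $g$. Then*
$$\dot D\le-2\langle Y-A,H\rangle+2\Lambda\|E\|_{(3r)}^2.$$

**Proof.** Let $\Theta=f(\bar A)$, with eigenvalues $x_i\in[-2\Lambda,2\Lambda]$. Differentiating gives $\dot D=-\frac12\langle\bar Y-\bar A,\dot\Theta\rangle$. In an eigenbasis of $\Theta$, the divided difference formula and (2) give
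$$\dot\Theta_{ij}=(x_i-x_j)\frac{\cosh x_i+\cosh x_j}{\sinh x_i-\sinh x_j}\,\bar H_{ij}=(x_i-x_j)\coth\frac{x_i-x_j}2\;\bar H_{ij}.$$
The multiplier is $2$ when $x_i=x_j$. For a mirror flow it would be $2$ in every entry. The excess has the representation
$$x\coth\frac x2-2=\int_0^\infty(1-\cos\omega x)\,\frac{2\pi\,d\omega}{\sinh^2\pi\omega},$$
since both sides equal $\sum_{k\ge1}4x^2/(x^2+4\pi^2k^2)$. Let $Y_\omega$ be the matrix with entries $(1-\cos\omega(x_i-x_j))\bar Y_{ij}$. As $\bar A$ is diagonal in this basis,
$$\dot D=-2\langle Y-A,H\rangle-\frac12\int_0^\infty\langle Y_\omega,\bar H\rangle\,\frac{2\pi\,d\omega}{\sinh^2\pi\omega}.\tag{3}$$

We need four properties of $Y_\omega$.

1. Its diagonal vanishes, so $\langle Y_\omega,\bar A\rangle=0$.
2. It equals $\bar Y-\cos(\omega\Theta)\bar Y\cos(\omega\Theta)-\sin(\omega\Theta)\bar Y\sin(\omega\Theta)$, so its rank is at most $6r$.
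3. With the unitary matrix $U=\exp(\mathrm i\omega\Theta)$, we have $\bar Y-Y_\omega=\frac12(U\bar YU^*+U^*\bar YU)$. In each group this has nuclear norm at most that of $\bar Y$. The hypothesis on $N'$ therefore gives $\langle Y_\omega,\bar N'\rangle\ge0$.
4. The number $q_\omega=\langle Y_\omega,\bar Y\rangle$ is nonnegative, and $\|Y_\omega\|_F^2\le\rho_\omega q_\omega$ with $\rho_\omega=\min\{2,8\Lambda^2\omega^2\}$.

Together they give
$$\langle Y_\omega,\bar H\rangle\ge q_\omega-\sqrt{\rho_\omega q_\omega}\,\|\bar E\|_{(6r)}\ge-\frac{\rho_\omega}4\|\bar E\|_{(6r)}^2=-\frac{\rho_\omega}2\|E\|_{(3r)}^2.$$
Finally, $2\pi/\sinh^2\pi\omega\le2/(\pi\omega^2)$, and $\int_0^\infty2\rho_\omega/(\pi\omega^2)\,d\omega=16\Lambda/\pi$. Substituting into (3) proves the lemma, since $4/\pi<2$. ∎

For $s>0$, let $m(s)$ be the sum of those $\sigma_i(Y)$ that are at most $16\Lambda/s$. If $\operatorname{rk}Y\le r$, then
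$$\int_0^\infty m(s)\,ds\le16\Lambda r.\tag{4}$$
This bound does not depend on the sizes of the singular values, which is why no condition number will appear.

**Lemma 3.** *If $\|A\|,\|Y\|\le\Lambda$, then for every $s>0$,*
$$0\le D\le\frac s2\|Y-A\|_F^2+5\Lambda\,m(s)+\sum_i\min\{\sigma_i(A),1/s\}.$$

**Proof.** Let $a_i$ and $b_j$ be the eigenvalues of $\bar Y$ and $\bar A$. Let $p_{ij}$ be the squared inner product of the corresponding unit eigenvectors. The matrix $(p_{ij})$ is doubly stochastic. As in the proof of Klein's inequality,
$$2D=\sum_{i,j}p_{ij}\,\psi(a_i,b_j),\qquad 2\|Y-A\|_F^2=\sum_{i,j}p_{ij}(a_i-b_j)^2,\tag{5}$$
where $\psi(a,b)=\phi(a)-\phi(b)-f(b)(a-b)\ge0$. It suffices to bound $\psi$. Note that $|f(a)-f(b)|\le4\Lambda$.

Suppose that $|a|>16\Lambda/s$. If $|a-b|\ge|a|/2$, then $\psi\le4\Lambda|a-b|\le\frac s2(a-b)^2$. Otherwise $\phi''\le2/|a|$ between $a$ and $b$, so $\psi\le(a-b)^2/|a|\le\frac s2(a-b)^2$.

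Suppose that $|a|\le16\Lambda/s$. Then
$$\psi=a(f(a)-f(b))+h(b)-h(a)\le4\Lambda|a|+|b|,$$
and $|b|\le|a|+\frac s2(a-b)^2+\min\{|b|,1/s\}$. Summing the two cases with the weights $p_{ij}$ proves the claim. ∎

**Proof of Theorem 1.** We choose $K_0$ large, then $c_0$ small, then $\theta_0$ small. The hidden constants below do not depend on these choices. For later use, we allow any $\delta\in[c_0/\Lambda,c_0/\sqrt\Lambda]$.

Fix $\tau$ as in (a), and put
$$K=K_0r,\qquad \Delta=A^\star-A,\qquad e=\|\Delta\|_F,\qquad \nu=\sqrt K\lambda+\zeta.$$
Our choices ensure that
$$\tau\nu\le\sqrt r\Lambda,\qquad \nu\le\sqrt{K_0}+1,\qquad K_0\le\Lambda.\tag{6}$$

Let $W=ZZ^\top-\theta'J$, so that $\frac12(W-JWJ)=\bar A$. Since $\bar GJ=-J\bar G$,
$$\dot W=\bar GW+W\bar G+F,$$
where $F=(\dot Z-\bar GZ)Z^\top+Z(\dot Z-\bar GZ)^\top$ is the discretization error. Let $M$ solve $\dot M=\bar GM$ with $M(0)=I$. Then $M^\top JM=J$, and $\Gamma=M^{-1}WM^{-\top}$ satisfies $\dot\Gamma=M^{-1}FM^{-\top}$.

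Let $[0,\tau']$ be the largest initial subinterval of $[0,\tau]$ on which
$$\text{(i) }\|\Gamma-\theta I\|\le2\delta\theta,\qquad\text{(ii) }\|A\|_F\le\Lambda,\qquad\text{(iii) }\sigma_{K+1}(A)\le\theta^{3/4}.$$
All three inequalities are strict at time $0$, because $\|A(0)\|\le\delta\theta$. We show that they are strict at $\tau'$, which forces $\tau'=\tau$. Steps 1 to 4 take place on $[0,\tau']$.

*Step 1: the equation for $A$.* By (iii), $A$ is the sum of a matrix with $\operatorname{rk}\le K$ and a matrix with $\|\cdot\|_*\le\zeta$. Hence, if $\operatorname{rk}P\le r$ and $Q$ is arbitrary,
$$|\langle P-A,Q\rangle|\lesssim(\|P-A\|_F+\zeta)\,\|Q\|_{(K)}.\tag{7}$$
Let $\mathcal E=\mathcal X^*\mathcal X-I$. By polarization, $|\langle\mathcal EP,Q\rangle|\le\delta\|P\|_F\|Q\|_F$ whenever $\operatorname{rk}P+\operatorname{rk}Q\le3K$. Apply this to the low-rank part of $\Delta$ and to each rank-one piece of the remainder. Since $G=\Delta+N+\mathcal E\Delta$, we obtain
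$$\|\mathcal E\Delta\|_{(K)}\le\delta(e+2\zeta),\qquad \|G\|_{(K)}\lesssim e+\nu\lesssim\Lambda.\tag{8}$$

Lemma 1 gives $\|S-h(\bar A)\|\le6\delta\theta$. With (ii), this yields $\|Z\|^2\lesssim\Lambda$ and $\|M^{-1}\|^2=\|M\|^2\lesssim\Lambda/\theta$.

Within one step of (1), $Z$ changes by $O(\eta\Lambda^{3/2})$ and $A$ by $O(\eta\Lambda^2)$ in operator norm. Since $\|\mathcal X^*\mathcal XP\|\le2\|P\|_*\le2d\|P\|$, the matrix $G$ changes by $O(d\eta\Lambda^2)$. Thus $\|F\|\lesssim d\eta\Lambda^3$, and in particular $\|F\|\le\theta^3$. The total change in $\Gamma$ is then $O(\tau\Lambda\theta^2)=O(\Lambda\theta^{5/4})$, which is less than $\delta\theta$. So (i) is strict.

We have $\dot{\bar A}=S\bar G+\bar GS+\frac12(F-JFJ)$. Define $H$ by (2), that is,
$$\bar H=\int_0^\infty\exp(-\omega h(\bar A))\,\dot{\bar A}\,\exp(-\omega h(\bar A))\,d\omega.$$
This matrix has the required block form because $h(\bar A)$ commutes with $J$. Since $h\ge\theta$, the integral operator has norm at most $1/(2\theta)$ in every unitarily invariant norm. Hence $\|H-G\|_{(K)}\lesssim\delta\|G\|_{(K)}+\sqrt d\,\theta^2$. The last term is at most $\delta\zeta$, so (8) gives
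$$H=\Delta+N+E,\qquad \|E\|_{(K)}\lesssim\delta(e+\nu).\tag{9}$$

*Step 2: the error cannot rebound.* Since $S\succeq0$, we have $\dot L\le d\|G\|\|F\|$. So $L$ increases by at most $\zeta^2$ over any subinterval of $[0,\tau']$. Also
$$L(A)-L(A^\star)=\tfrac12e^2+\tfrac12\langle\Delta,\mathcal E\Delta\rangle+\langle\Delta,N\rangle.\tag{10}$$
By (7) and (8), this lies between $\frac14e^2-O(\nu^2)$ and $e^2+O(\nu^2)$. Therefore
$$e(s)\lesssim e(s')+\nu\qquad\text{whenever }s'\le s.\tag{11}$$
Taking $s'=0$ gives $\|A\|_F\lesssim\sqrt{K_0}$. So (ii) is strict.

*Step 3: the error is small on average.* Let $Y$ be obtained from $A^\star+N$ by soft thresholding the singular values of each block at $\lambda$, and put $N'=A^\star+N-Y$. By Weyl's inequality, $\operatorname{rk}Y\le r$ and $\|Y\|\le1$. Moreover $\|N'\|\le\lambda$, and $N'$ satisfies the hypothesis of Lemma 2.

The matrix $Y-A^\star=N-N'$ has $\operatorname{rk}\le2r$ and norm at most $2\lambda$. So $u=\|Y-A\|_F$ satisfies $|u-e|\le3\nu$. By (9), $H=Y-A+N'+E$. Lemma 2, together with (7) and $\Lambda\delta^2\le c_0^2$, gives
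$$\dot D\le-2u^2+O\big((u+\zeta)(\delta u+\nu)\big)+O\big(c_0^2(u+\nu)^2\big)\le-u^2+O(\nu^2).$$
Now apply Lemma 3 with its parameter equal to the current time $s$. By (ii) and (iii),
$$\frac d{ds}(sD)\le-\frac s2u^2+5\Lambda m(s)+K\min\{\Lambda,1/s\}+\zeta+O(s\nu^2).$$
Integrate, using $D\ge0$, (4), (6) and $\tau\le1/\zeta\le1/\theta$. This gives
$$\int_0^{\tau'}s\,u^2\,ds\lesssim r\Lambda^2+K\Lambda+\tau^2\nu^2\lesssim r\Lambda^2.\tag{12}$$
On $[0,\theta]$ we have $u\le2\Lambda$. On the remaining interval we apply the Cauchy–Schwarz inequality to (12). It follows that $\int_0^{\tau'}u\,ds\lesssim\sqrt r\Lambda^{3/2}$, and so
$$\int_0^{\tau'}\|E\|_{(K)}\,ds\lesssim\delta\sqrt r\,\Lambda^{3/2}\le c_0\sqrt r\,\Lambda.\tag{13}$$

*Step 4: few singular values grow.* We may assume $K<d$, since otherwise (iii) is trivial. Let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $\bar A$, and put
$$\Psi=\sum_{j\le K}f\big(\min\{b_j,\theta^{3/4}\}\big).$$
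Then $\Psi(0)\le K$, whereas equality in (iii) would give $\Psi=Kf(\theta^{3/4})\ge K\Lambda/4$.

The path is piecewise analytic. So at almost every time there are orthonormal eigenvectors $v_j$ with $\dot b_j=v_j^\top\dot{\bar A}v_j=2h(b_j)\,v_j^\top\bar Hv_j$. Let $\mathcal I=\{j\le K:b_j<\theta^{3/4}\}$. In the notation of (5),
$$\tfrac12\dot\Psi=\sum_{j\in\mathcal I}v_j^\top\bar Hv_j\le\sum_i\sum_{j\in\mathcal I}p_{ij}(a_i-b_j)+K\lambda+\sqrt{2K}\,\|E\|_{(K)}.$$
For $j\in\mathcal I$ we have $0\le b_j\le\zeta\le1/s$. If $a_i>16\Lambda/s$, then $a_i-b_j\le(s/\Lambda)(a_i-b_j)^2$. Otherwise we use $a_i-b_j\le\max\{a_i,0\}$. So the double sum is at most $2su^2/\Lambda+m(s)$. By (4), (12) and (13),
$$\Psi(\tau')\le K+O\big(r\Lambda+c_0K\Lambda+c_0\sqrt{Kr}\,\Lambda\big)<K\Lambda/4.$$
So (iii) is strict, and $\tau'=\tau$.

*Step 5: conclusion.* By (11), $e(\tau)^2\lesssim u(s)^2+\nu^2$ for all $s\le\tau$. Average this with weight $2s/\tau^2$, and use (6) and (12). This proves (a).

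For (b), take $\lambda=0$ and $\tau=1/\zeta$. By (a) and Step 2, $L(A(\tau))\lesssim r\Lambda^2\zeta^2$ and $\|A(\tau)\|\lesssim1$. Lemma 1 then gives $\|Z(\tau)\|\lesssim1$. Along the flow $F=0$, so $\Gamma$ is constant and $S\succeq\theta I/2$ at all times. Hence
$$-\dot L=\|\dot Z\|_F^2=\operatorname{tr}(S\bar G^2)\ge\theta\|G\|_F^2\ge2\theta\mu^2L.$$
Thus $L\to0$, and the length of the path of $Z$ after time $\tau$ is at most
$$\int_\tau^\infty\frac{-\dot L}{\sqrt{2\theta\mu^2L}}\,ds=\sqrt{\frac{2L(A(\tau))}{\theta\mu^2}}\lesssim\epsilon.$$
So $A$ converges and moves by only $O(\epsilon)$ after time $\tau$. ∎

## 4 Random Designs

Given $0<\lambda\le r^{-1/2}$, choose
$$\theta=\theta_0(\lambda/d)^8,\qquad \tau=c_0\Lambda/\lambda.$$
Then $\Lambda\lesssim\log(2d/\lambda)$ and $\tau\le1/\zeta$, so Theorem 1 gives error $O(\sqrt r\lambda)$. Neither $\theta$ nor $\tau$ uses $r$ or the singular values of $A^\star$. With $\eta=\theta^4$, the number of iterations is polynomial in $d/\lambda$. In both corollaries, the sample size is assumed to exceed a sufficiently large constant times the stated expression.

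**Corollary 1 (gate model).** *Let $y_t=X_t\alpha^\star_t+\xi_t$, with standard Gaussian $X_t\in\mathbb R^{n\times d}$ and independent $N(0,\sigma^2)$ noise. Take $\lambda$ to be a large multiple of $\sigma\sqrt{(T+\log d)/n}$. If $n\gtrsim(r\log d+\log T)\log(2d/\lambda)$, then with probability $1-O(1/d)$,*
$$\|A(\tau)-A^\star\|_F^2\lesssim\frac{\sigma^2r\,(T+\log d)}n.$$

**Proof.** Each $X_t/\sqrt n$ has restricted isometry constant at most $\delta$ on $3K_0r$-sparse vectors [7, Chapter 9]. Summing over tasks gives $\mathrm{RIP}(3K_0r,\delta)$. Given the designs, each row of $N$ has independent centered Gaussian entries of variance at most $2\sigma^2/n$. A union bound over rows gives $\|N\|\le\lambda$. ∎

This is the rate of the tuned group Lasso. It is minimax optimal up to replacing $\log d$ by $\log(d/r)$ [16]. The cost of locating a feature is paid once, and not once per task.

**Corollary 2 (matrix model).** *Let $\mathcal X$ be an $m\times dT$ matrix of independent $N(0,1/m)$ entries, and let the noise be $N(0,\sigma^2I/m)$ with $\sigma\ge0$. Let $\lambda$ be at least a large multiple of $\sigma\sqrt{(d+T)/m}$. If*
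$$m\gtrsim r\,(d+T)\log(2d/\lambda),$$
*then $\|A(\tau)-A^\star\|_F\lesssim\sqrt r\lambda$ with probability $1-O(\exp(-d-T))$. If $\sigma=0$ and $m\le dT/2$, the limit of the gradient flow obeys the same bound.*

**Proof.** $\mathrm{RIP}(3K_0r,\delta)$ holds once $m\gtrsim r(d+T)/\delta^2$, and $\|N\|\lesssim\sigma\sqrt{(d+T)/m}$ [5]. If $m\le dT/2$, then $\mu\gtrsim1$ [7, Chapter 9]. Finally, our choice of $\theta$ gives $d\Lambda\theta^{1/4}\le\lambda$. ∎

With noise, the smallest admissible $\lambda$ gives the minimax rate $\sigma^2r(d+T)/m$ of [5]. Table 1 compares the noiseless guarantees.

**Table 1.** Gaussian measurements sufficient for gradient descent to recover a $d\times d$ matrix of rank $r$ and condition number $\kappa$ to accuracy $\epsilon$. Logarithms are suppressed in the first two rows.

| Source | Model | Initialization | Rank known | Measurements |
|---|---|---|---|---|
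| [13, 20] | $UU^\top$ | small | no | $r^2d\,\mathrm{poly}(\kappa)$ |
| [19] | $CB$ | small | no | $r^2d\,\mathrm{poly}(\kappa)$ |
| [21] | $UU^\top$ | spectral | yes | $rd\,\kappa^2$ |
| Corollary 2 | $CB$ | small | no | $rd\log(d/\epsilon)$ |

## 5 Two Effects of the Shared Component

### 5.1 Strong features are not shrunk

A convex penalty shrinks every selected row by about $\lambda$. Avoiding this bias is a standard reason for nonconvex penalties such as those of [17, 24]. The unpenalized product avoids it too. For one task, this was shown in [23] under an isometry constant of order $r^{-1/2}$.

**Theorem 2.** *In the gate model, assume the hypotheses of Theorem 1 with $\delta=c_0/\Lambda$, and let $\tau=c_0\Lambda/\lambda\le1/\zeta$. Suppose that $A^\star$ is the least squares fit on a set $\mathcal S$ of $r$ features, and that each of its rows in $\mathcal S$ has norm greater than $(16/c_0)\lambda\log\Lambda$. Then*
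$$\|A(\tau)-A^\star\|_F^2\lesssim r\lambda^2/\Lambda.$$

For Gaussian noise, the $\lambda$ of Corollary 1 remains valid for the least squares fit on the true features. Since $\Lambda\ge\log d$, the bound is $O(\sigma^2rT/n)$. This is the order of the risk of an oracle that knows the features, so the term $\log d$ disappears.

**Proof.** We now treat $K_0$ and $c_0$ as absolute constants, and put $\nu_1^2=r\lambda^2/\Lambda$. Note that $N$ vanishes on $\mathcal S$.

Let $\mathcal J$ be the set of features outside $\mathcal S$ whose row norm exceeds $\theta^{3/4}$ at some time up to $\tau$. For $j\notin\mathcal S$, equations (2) and (9) give $\frac d{ds}f(\|\alpha^j\|_2)\le2\lambda+2\|E^j\|_2$. So every $j\in\mathcal J$ has $\int_0^\tau\|E^j\|_2\,ds\ge\Lambda/16$. Summing over any $k\le K$ such features and using (13), we get $k\Lambda\lesssim\sqrt{kr\Lambda}$. Hence $|\mathcal J|\lesssim r/\Lambda$, and
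$$|\langle\Delta,N\rangle|\le\lambda\big(\sqrt{|\mathcal J|}\,e+\zeta\big)\lesssim\nu_1e+\nu_1^2.$$
Since $\zeta\lesssim\nu_1$, equation (10) now shows that (11) holds with $\nu_1$ in place of $\nu$.

Apply Lemma 2 with $Y=A^\star$ and $N'=N$. Its hypothesis holds because, in every row, one of these two matrices vanishes. By (9), $\Lambda\|E\|_{(K)}^2\lesssim e^2/\Lambda+\nu_1^2$. Thus
$$\dot D\le-e^2+O(\nu_1^2).\tag{14}$$
Use Lemma 3 with the fixed parameter $s_0=\tau/\log\Lambda$. By assumption $m(s_0)=0$, so
$$D\le\frac{s_0}2e^2+\frac{K+1}{s_0}\le\frac{s_0}2e^2+O(s_0\nu_1^2).$$
Consequently $\dot D\le-2D/s_0+O(\nu_1^2)$. Theorem 1 gives $D(\tau/4)\lesssim s_0r\lambda^2$, and $\exp(-\tau/s_0)=1/\Lambda$. Therefore $D(3\tau/4)\lesssim s_0\nu_1^2$. Integrating (14) over $[3\tau/4,\tau]$ produces a time at which $e\lesssim\nu_1$. The improved form of (11) carries this bound to time $\tau$. ∎

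### 5.2 Sharing can cause negative transfer

A shared gate accumulates growth from every task. A feature that is only slightly useful to each of many tasks can therefore overtake the correct features. This makes the isometry condition of Theorem 1 necessary.

**Theorem 3.** *Let $q>128$ be an integer, and put $r=T=128q$ and $d=r+q^2$. There is a noiseless multitask regression problem in the gate model, with $\operatorname{rk}A^\star=r$ and $\|A^\star\|_F\le1$, that has the following properties.*

*(a) $\mathrm{RIP}(kr,\,256\sqrt{k/r})$ holds for every integer $k\ge1$.*

*(b) For every $\theta\le4^{-r}$, the gradient flow from $c_j=\sqrt{2\theta}$, $\beta_t=0$ satisfies $\|A(s)-A^\star\|_F\ge2^{-r-1}$ for all $s\ge0$.*

*(c) For all $p\in[1,2]$ and $\gamma\in(0,1]$, the matrix $A^\star$ is the unique interpolant that minimizes $\sum_j\|\alpha^j\|_p^\gamma$. If each task is trained with its own gates, the limit of the flow tends to $A^\star$ as $\theta\to0$.*

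*There is also a problem of rank $r$ in the matrix model for which (a) and (b) hold, with initialization $C=\sqrt{2\theta}\,I$, $B=0$.*

The penalties in (c) include the joint forms of all four formulations in [24]. At $\theta=4^{-r}$, the isometry constant of order $3K_0r$ is $O(1/\sqrt\Lambda)$. The conclusion of Theorem 1 at $\tau=1/\zeta$ would be an error of $\mathrm{poly}(r)\,2^{-3r/2}$, which contradicts (b) for large $r$. So Theorem 1 becomes false if the constant in its isometry condition is taken large. The example also shows that no fixed isometry constant, however small, makes the limit $\theta\to0$ select the interpolant of least nuclear norm.

**Proof.** Features $1,\dots,r$ are relevant, and the other $q^2$ features are decoys. Task $t$ uses only feature $t$, with coefficient $a_t=2^{-t}$. In $X_t/\sqrt n$, all columns except column $t$ are orthonormal. Column $t$ is $1/q$ times the sum of the decoy columns.

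*(a)* Direct expansion gives
$$\big|\,\|\mathcal XA\|_2^2-\|A\|_F^2\,\big|=\frac2q\Big|\sum_{j>r}\sum_tA_{tt}A_{jt}\Big|\le\frac2q\|A\|_F\|A\|_*.\tag{15}$$
Now use $\|A\|_*\le\sqrt{kr}\,\|A\|_F$.

*(b)* By symmetry and uniqueness of the flow, all decoys have the same gate $c$ and the same weight vector $b\in\mathbb R^T$. A relevant feature $t$ is used only by task $t$, with some coefficient $x_t$. Put $v=a-x$. The residual of task $t$ is $\rho_t$ times column $t$, where $\rho=v-qcb$. The flow is
$$\dot x_t=2h(x_t)\rho_t,\qquad \dot b=c\rho/q,\qquad \dot c=\langle b,\rho\rangle/q,\qquad c^2=2\theta+\|b\|_2^2.$$
Hence $\dot\rho_t=-2h(x_t)\rho_t-c^2\rho_t-b_t\langle b,\rho\rangle$, and so
$$\frac d{ds}\|\rho\|_2\le-c^2\|\rho\|_2.\tag{16}$$
It follows that $\frac d{ds}c^2\le\frac2qc^2\|\rho\|_2\le-\frac2q\frac d{ds}\|\rho\|_2$, which gives $c\le2$. Each pair $(v_t,b_t)$ solves the system
$$\dot v_t=-2h(x_t)(v_t-qcb_t),\qquad \dot b_t=cv_t/q-c^2b_t,$$
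whose off-diagonal coefficients are nonnegative. So $v$ and $b$ stay nonnegative. Then $\dot c\ge b_tv_t/q-c^3$ for every $t$, and therefore
$$\frac d{ds}\log(c+b_t)\ge v_t/q-c^2.\tag{17}$$

Let $s_0=0$ and $s_t=\Lambda/(8a_t)$. Whenever $x_t\ge0$, we have $\frac d{ds}f(x_t)=2\rho_t\le2a_t$. So up to time $s_t$, $f(x_t)\le\Lambda/4$. This gives $x_t\le\theta^{3/4}/2$, and hence $v_t\ge a_t/2$.

The interval $[s_{t-1},s_t]$ has length at least $\Lambda/(16a_t)$. Integrating (17) over it, and using $c\le c+b_t\le2c$, gives
$$\log\frac{c(s_t)}{c(s_{t-1})}+\int_{s_{t-1}}^{s_t}c^2\,ds\ge\frac\Lambda{32q}-\log2.$$
Sum over $t$. Since $r=128q$, $r\log2\le\Lambda/2$ and $\log(c(s_r)/c(0))\le\Lambda$, we get $\int_0^{s_r}c^2\,ds\ge2\Lambda$.

By (16), $\|\rho(s_r)\|_2\le\theta^2$. As $c^2\ge2\theta$, it follows that $\int_{s_r}^\infty\|\rho\|_2\,ds\le\theta/2$. So $f(x_r)\le\Lambda/4+\theta$ at all times. Thus $x_r\le\theta^{3/4}\le a_r/2$ at all times, which proves (b).

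*(c)* Any other interpolant adds some $z\ne0$ to $(A^\star_{tt})_t$ and sets every decoy row to $-z/q$. The penalty then rises by at least
$$q^{2-\gamma}\|z\|_2^\gamma-\sum_t|z_t|^\gamma\ge\big(q^{2-\gamma}-r^{1-\gamma/2}\big)\|z\|_2^\gamma>0.$$
With separate gates, each task obeys the equations in (b) with scalar $b$. Then $f(cb)=f(x)/q\le f(1)/q$, so $cb\to0$ uniformly in time as $\theta\to0$. The residual tends to zero by (16), which proves the second claim.

For the matrix model, place the rows of $A$ as the diagonal blocks of a $d\times dT$ matrix. Measure these blocks as above, and observe every other entry directly. The flow stays block diagonal and coincides with the flow in (b). Inequality (15) still holds, because keeping only the diagonal blocks increases neither the Frobenius norm nor the nuclear norm. ∎

## 6 Conclusion

Training a multiplicative decomposition from a small initialization, with no penalty, matches the guarantees of joint regularization. The price is one logarithmic factor in the sample size. This holds for shared feature selection and for low-rank factorization, with no dependence on the condition number. The isometry constant that it requires is of order exactly $1/\sqrt{\log(1/\theta)}$. Beyond that level, explicit penalties can succeed where the unpenalized product fails.

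The results have limits. Our step size is polynomially small and our error decays like $1/\tau$, whereas [19, 20] allow larger steps and narrower factors and obtain linear convergence. We treat the squared loss and the product $CB$, and not the logistic loss or the symmetric product $UU^\top$. In the matrix model, restricted isometry excludes designs in which each task has fewer than $d$ examples of its own. Finally, the design in Theorem 3 is deterministic, and we do not know whether Gaussian designs also need the logarithm.
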